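# On beating active-set enumeration in nonconvex quadratic programming at every inverse-polynomial tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A general quadratic program with $m$ inequality constraints and a bounded feasible region can be solved by examining $2^m$ active sets. We show that, for any fixed $K\ge1$ and $\gamma\in(0,1)$ and all large $m$, its global minimum can be found to relative accuracy $m^{-K}$ in at most $2^{m-m^{1-\gamma}}$ operations. An operation is an exact real arithmetic step, a symmetric eigenvalue decomposition or a convex quadratic program. Nothing is assumed about inertia, degeneracy or conditioning. The method is randomized and reports failure with exponentially small probability, but it never returns a wrong answer. With the same work it resolves a dead point with $m$ zero multipliers, unless the least critical curvature is within the tolerance of zero. For a normalized problem, it also lists exactly all local minimizers that are nondegenerate by an inverse-polynomial margin. No bound is obtained for the exact solution of arbitrary instances.

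**Key words.** Quadratic programming, local minimizer, dead point, copositivity, inertia, exponential-time algorithm.

**AMS subject classifications.** 90C20, 90C26, 68Q25

## 1. Introduction

We consider the problem

$$
\text{minimize}\quad \varphi(x)=c^Tx+\tfrac12x^THx\qquad\text{subject to}\quad a_j^Tx\ge b_j,\quad j=1,\dots,m, \tag{1.1}
$$

where $H$ is a symmetric $n\times n$ matrix of arbitrary inertia and the feasible region is bounded.

Forsgren, Gill and Murray [10] studied the *dead points* of (1.1). At such a point the first-order conditions hold and the reduced Hessian is positive definite, but some multipliers vanish. Local optimality is then equivalent to the copositivity of a matrix with one row for each zero multiplier [6, 10]. The scheme of [10] looks for negative curvature by releasing one or two constraints, and it may cycle. A finite method is obtained by trying every subset of the constraints concerned. The question addressed here is how much of this enumeration is necessary.

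A polynomial method is not to be expected, since it is NP-hard both to verify a local minimizer [13] and to find one [2]. The difficulty does not depend on extreme accuracy. By the theorem of Motzkin and Straus [12], minimizing a quadratic over a simplex to relative accuracy $m^{-3}$ determines the clique number of a graph on $m$ vertices.

At such accuracies, we know of no published method for the general problem whose worst-case bound improves on $2^m$ by more than a polynomial factor. The classical copositivity criteria inspect all principal submatrices [7]. Subdivision methods, of which [1] is a recent example, are not known to do better in the worst case. The scheme of Vavasis [17] solves about $(n^2/\sqrt\varepsilon)^\nu$ convex programs when $H$ has $\nu$ negative eigenvalues. For the simplex, the scheme of Bomze and de Klerk [3] uses a grid that has more than $2^m$ points once the tolerance $\varepsilon$ is below $1/m$.

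The same barrier occurs in counting. A quadratic on a simplex can have about $1.4933^m$ strict local minimizers, while the classical upper bound, from Sperner's theorem, is of order $2^m/\sqrt m$; see [4, 5].

Our main result is Theorem 6.2. It concerns a problem scaled so that $\|H\|\le1$ and the feasible region lies in the unit ball. For each $\gamma\in(0,1)$, all sufficiently small $\varepsilon$ and all $m\ge\varepsilon^{-\gamma}$, it takes at most

$$
2^{(1-\varepsilon^\gamma)m}
$$

operations to compute a list that represents every local minimizer and every dead point to tolerance $\varepsilon$. Because $\gamma$ is arbitrary, the saving in the exponent is nearly linear in $m$ at every inverse-polynomial tolerance.

The method first guesses all but $\ell$ of the active constraints, in the manner of Fomin et al. [9]. At most $\ell$ negative eigenvalues then remain. A grid in the concave directions, as in [17], would cost about $\varepsilon^{-\ell/2}$. This is no better than guessing the remaining constraints when $\varepsilon\le m^{-2}$. Two further steps remove the obstacle.

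The first step (Section 3) concerns inertia. If few sets of $\ell$ constraints give a nearly positive-semidefinite reduced Hessian, these sets can be listed. If many do, we show that a single convex–concave splitting of $H$ serves almost all of them. On each null space, the convex part dominates by a fixed factor, apart from a few exceptional directions.

The second step (Sections 4 and 5) uses this splitting in a search with successively finer grids. At all but a bounded number of levels, the search branches as though its dimension were a small fraction of $\ell$.

Several known devices enter the proof. The splitting is computed by repeated linearization of a log-determinant [8]. The edges of a cone are selected by a random linear function, as suggested by the proof of the upper bound theorem [11]. The search uses the perceptron argument [14] and Maurey's covering lemma [16].

## 2. Basics

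### 2.1. Notation

The feasible region is $\mathcal P$, and $g(x)=Hx+c$. Norms are Euclidean or spectral unless marked otherwise. For a set $S$ of constraints, let

$$
\mathcal P_S=\{x\in\mathcal P: a_j^Tx=b_j,\ j\in S\},\qquad V_S=\{d: a_j^Td=0,\ j\in S\}.
$$

For a symmetric matrix $G$, let $i_n(G,S)$ be the number of negative eigenvalues of the restriction of its quadratic form to $V_S$, and let $i_n(G)=i_n(G,\emptyset)$. The symbol $\mathbb E_p$ denotes expectation over a random set $S\subseteq\{1,\dots,N\}$ that contains each index independently with probability $p$.

### 2.2. Terminology

A feasible point $x^*$ with active set $O$ is a *second-order point* if $g(x^*)^T(x-x^*)\ge0$ for all $x\in\mathcal P$ and $i_n(H,O)=0$. All local minimizers and all dead points are second-order points. Adding the first-order conditions at two such points gives

$$
(x^*-x')^TH(x^*-x')\le0. \tag{2.1}
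$$

A list of feasible points is an *$\varepsilon$-cover* of a set of second-order points if each $x^*$ in the set can be assigned to an entry $x$ such that

$$
g(x^*)^T(x-x^*)\le\varepsilon,\qquad |(x-x^*)^TH(x-x^*)|\le\varepsilon, \tag{2.2}
$$

and any two points $x^*$ and $x'$ assigned to the same entry satisfy

$$
|(x^*-x')^TH(x^*-x')|\le\varepsilon. \tag{2.3}
$$

Condition (2.2) implies $|\varphi(x)-\varphi(x^*)|\le\frac32\varepsilon$.

An *operation* is one of the following:

- an elementary step on real numbers, including a square root, a rounding or a random draw;
- a symmetric eigenvalue decomposition;
- the minimization of a convex quadratic over a face of $\mathcal P$.

All operations are taken to be exact.

### 2.3. Assumptions

Until Section 7 we assume the following.

**A1.** The region $\mathcal P$ is nonempty and lies in the unit ball. In particular, $n\le m$.

**A2.** $\|H\|\le1$.

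**A3.** The number $\gamma\in(0,1)$ is fixed, $0<\varepsilon\le\varepsilon_0(\gamma)$, and $m\ge\varepsilon^{-\gamma}$.

We use the parameters

$$
\eta=10^{-4}\gamma,\qquad \ell=\lfloor\varepsilon^{\gamma/2}m\rfloor,\qquad \tau=\varepsilon^2,
$$

and a constant $\delta\in(0,\eta]$ supplied by Lemma 2.4. Constants hidden in $O(\cdot)$ depend only on $\gamma$. The threshold $\varepsilon_0$ is chosen last, and is taken small enough for all the estimates below.

By A3, $\ell\ge\lfloor\sqrt m\rfloor$ and $\ln(1/\varepsilon)\le\gamma^{-1}\ln m$. Hence a small $\varepsilon_0$ makes $m$ and $\ell$ large and makes $\ell/m$ small.

### 2.4. The inertia of a reduced Hessian

The following consequences of the minimax characterization of eigenvalues will be used without further reference.

**Lemma 2.1.** *Adding one index to $S$ decreases $i_n(G,S)$ by zero or one. Moreover, $i_n(G,S)$ is the least codimension in $V_S$ of a subspace on which $G$ is positive semidefinite.*

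To *examine* a set $O$ is to test whether $i_n(H,O)=0$ and $\mathcal P_O\ne\emptyset$ and, if so, to output a minimizer of $\varphi$ over $\mathcal P_O$. This is a convex problem.

**Lemma 2.2.** *Examining $O$ gives an $\varepsilon$-cover of the second-order points with active set $O$.*

*Proof.* Let $x^*$ be such a point. For $d\in V_O$, both $x^*+td$ and $x^*-td$ are feasible for small $t$, so $g(x^*)^Td=0$. Thus $\varphi(x^*+d)-\varphi(x^*)=\frac12d^THd\ge0$. It follows that $x^*$ minimizes $\varphi$ over $\mathcal P_O$, and that every minimizer $x^*+d$ has $d^THd=0$. The left-hand sides in (2.2) and (2.3) therefore vanish. $\square$

### 2.5. Two auxiliary results

The first is a standard concentration bound.

**Lemma 2.3.** *Let $p=\ell/N<1$, and suppose that $f(S)$ changes by at most one when an index is added to $S$. For $0\le t\le2\ell$, the number of $\ell$-element sets with $f(S)\ge\mathbb E_pf+t$ is at most $(N+1)\binom N\ell e^{-t^2/(4\ell)}$. The same bound holds for $f(S)\le\mathbb E_pf-t$.*

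*Proof.* Reveal the indicators $\xi_j$ of $S$ one at a time. The $j$th increment of the conditional expectation of $f$ is $(\xi_j-p)d_j$, where $|d_j|\le1$ and $d_j$ depends only on the earlier indicators. Since $e^s\le1+s+s^2$ for $|s|\le1$, we obtain

$$
\mathbb E_p\,e^{s(f-\mathbb E_pf)}\le(1+s^2p)^N\le e^{s^2\ell}\qquad(|s|\le1).
$$

Taking $s=\pm t/(2\ell)$ bounds each tail probability by $e^{-t^2/(4\ell)}$. Finally, $\ell$ is a most likely value of $|S|$, so each $\ell$-element set has probability at least $1/\big((N+1)\binom N\ell\big)$. $\square$

**Lemma 2.4.** *There is a $\delta\in(0,\eta]$ with the following property. If $k(t)=\sum_jc_jt^j$ is a polynomial of any degree with $\sum_j|c_j|\le36$, and $|k(t)|\le17\delta$ on $[1-\eta,1]$, then $|k(0)|\le\eta^2$.*

*Proof.* Otherwise there is a sequence of polynomials, bounded by $36$ on the complex unit disc, that tends to zero on $[1-\eta,1]$ and has $|k(0)|>\eta^2$. By Montel's theorem, a subsequence converges in the open disc to an analytic function. The limit vanishes on an interval but not at the origin, which is impossible. $\square$

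## 3. A Common Splitting of the Hessian

Sections 3–5 deal with a *subproblem*. This is a problem that satisfies A1 and A2 and has at most $m$ variables and $m$ constraints. The constraints numbered $1,\dots,N$ are called *eligible*, where $\ell+m/13\le N\le m$. A *target* is a second-order point whose active set consists of exactly $\ell$ constraints, all eligible.

There is no target if $i_n(H)>\ell$, so we assume that $i_n(H)\le\ell$. Put $p=\ell/N$ and $p'=p/(1-\eta)$. Comparing consecutive binomial coefficients gives

$$
\binom N{\ell-j}\le\binom N\ell\big(13\varepsilon^{\gamma/2}\big)^j,\qquad0\le j\le\ell. \tag{3.1}
$$

Choose $\tau'\in[\tau/2,\tau]$ so that $Q=H+\tau'I$ is nonsingular, and let $\nu=i_n(Q)\le\ell$. Call a subspace *positive* if $Q$ is positive definite on it. For each $S$, let $W_S\subseteq V_S$ be spanned by the eigenvectors of the reduced Hessian that have nonnegative eigenvalues. Then $W_S$ has codimension $i_n(H,S)$ in $V_S$, and $Q\succeq\frac12\tau I$ on $W_S$.

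### 3.1. Frames

A *frame* is a nonsingular matrix $F$ such that $Q=F^T\operatorname{diag}(I,-I_\nu)F$. Its *concave part* is $B=F^T\operatorname{diag}(0,I_\nu)F$. Both $B$ and $Q+B$ are positive semidefinite.

In this subsection we fix a frame and use $Fx$ as the coordinates. Then $\|Q\|\le1$ and $Q+2B=I$.

For a positive subspace $W$, take a basis $z_1,z_2,\dots$ that is orthonormal with respect to $Q+\delta B$, and define

$$
X(W)=\delta\sum_iz_iz_i^T,\qquad T(W)=X(W)Q-\delta I.
$$

These matrices do not depend on the basis chosen.

**Lemma 3.1.** *For a positive subspace $W$,*

$$
0\preceq X(W)\preceq2I,\qquad\|T(W)\|\le3,\qquad\operatorname{rank}T(W)\le\operatorname{codim}W+\nu.
$$

*Suppose also that $W'$ and $W_0$ are positive, and that $W\cap W_0$ and $W'\cap W_0$ have codimension at most $f$ in $W$ and $W'$ respectively. Then*

$$
|\operatorname{tr}T(W)T(W')|\le12f+\delta^2(\operatorname{codim}W+f+\nu). \tag{3.2}
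$$

*Proof.* On $W$ we have $I=Q+2B\preceq(2/\delta)(Q+\delta B)$. The matrix with columns $z_i$ therefore has squared norm at most $2/\delta$, which gives the first two bounds. If $d\in W$ and $Bd=0$, then $X(W)Qd=X(W)(Q+\delta B)d=\delta d$. Hence $T(W)d=0$, which gives the rank bound.

Let $U=W\cap W_0$ and $U'=W'\cap W_0$. By extending an orthonormal basis of $U$ to one of $W$, we see that $T(W)-T(U)$ has rank at most $f$ and norm at most $2$. The same holds for $T(W')-T(U')$. Replacing $W,W'$ by $U,U'$ thus changes the trace in (3.2) by at most $12f$.

Write $T(U)=-\delta(I-\Gamma)$, where $\Gamma=\sum_iz_iz_i^TQ$ and the $z_i$ now form a basis of $U$. Define $\Gamma'$ from $U'$ in the same way. The range of $\Gamma$ lies in $W_0$, so $I-\Gamma$ preserves $W_0$ and induces the identity on the quotient space.

Give $W_0$ the inner product defined by $Q$. There $\Gamma$ is self-adjoint and positive semidefinite. Its norm is at most one, because the Gram matrix $(z_i^TQz_j)$ is at most $I$. Consequently $I-\Gamma$ and $I-\Gamma'$ are contractions on $W_0$, and every eigenvalue of $(I-\Gamma)(I-\Gamma')$ has modulus at most one. At most $\operatorname{codim}U+\nu$ of these eigenvalues are nonzero, and (3.2) follows. $\square$

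Lemma 3.1 compares two working sets that have most of their constraints in common. The next lemma extends the comparison to independent working sets.

**Lemma 3.2.** *Suppose that*

$$
\mathbb E_p\,i_n(H,S)\le\delta\ell. \tag{3.3}
$$

*Then, in every frame, $\bar X=\mathbb E_{p'}X(W_S)$ satisfies $\operatorname{tr}(\bar XQ-\delta I)^2\le\eta^2\ell$.*

*Proof.* Write $T_S=T(W_S)$. Draw $S$ with parameter $p'$. Form $S'$ by copying each indicator of $S$ with probability $t$, and otherwise drawing it afresh. Let $k(t)=\mathbb E\operatorname{tr}T_ST_{S'}$. The quantity to be bounded is $k(0)$.

Expand $T_S=\sum_Y\widehat T_Y\chi_Y(S)$, where $\chi_Y$ is the product over $j\in Y$ of the standardized indicators. These functions form an orthonormal basis (see [15, Chapter 8]). The expectation of $\chi_Y(S)\chi_{Y'}(S')$ is $t^{|Y|}$ if $Y=Y'$ and zero otherwise. Hence

$$
k(t)=\sum_Yt^{|Y|}\operatorname{tr}\widehat T_Y^{\,2}.
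$$

We have $\operatorname{codim}W_S\le|S|+\ell$ and $\mathbb E|S|\le2\ell$. By Parseval's identity and Lemma 3.1, the absolute values of the coefficients of $k$ sum to at most

$$
\sum_Y\|\widehat T_Y\|_F^2=\mathbb E\|T_S\|_F^2\le9\,\mathbb E\operatorname{rank}T_S\le36\ell.
$$

Now let $t\ge1-\eta$. Each index lies in $S\cap S'$ independently, with probability at least $tp'\ge p$. Thus $f=i_n(H,S\cap S')$ has expectation at most $\delta\ell$. Both $W_S$ and $W_{S'}$ lie in $V_{S\cap S'}$, in which $W_0=W_{S\cap S'}$ has codimension $f$. Taking expectations in (3.2) gives

$$
|k(t)|\le12\delta\ell+5\delta^2\ell\le17\delta\ell.
$$

The result follows from Lemma 2.4 applied to $k/\ell$. $\square$

### 3.2. Computation of the splitting

Return to the original coordinates and let $G=H+2\tau I$. Call an $\ell\times n$ matrix $C$ *admissible* if

$$
G+C^TC\succeq0\qquad\text{and}\qquad\|C\|\le3/\varepsilon.
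$$

**Theorem 3.3.** *In $m^{O(1)}$ operations one can compute $m$ admissible matrices. If (3.3) holds, then with probability at least $1-e^{-m^2}$ one of them satisfies*

$$
\mathbb E_p\,i_n(G-\delta C^TC,S)\le7\eta\ell. \tag{3.4}
$$

*Proof.* We generate frames with concave parts $B_0,\dots,B_m$. The first comes from the spectral decomposition of $Q$, so that $\|B_0\|\le1$.

Given the $i$th frame, work in its coordinates and let $\bar X_i$ be the matrix of Lemma 3.2. Average $m^9$ independent samples of $X(W_S)$, drawn with parameter $p'$, and add $\frac12m^{-2}I$. The result $\tilde X$ is positive definite. By Hoeffding's inequality, an entry of the average is in error by more than $\frac14m^{-3}$ with probability at most $2e^{-m^3/128}$. With probability at least $1-e^{-m^2}$, therefore, every step has

$$
\bar X_i\preceq\tilde X\preceq\bar X_i+m^{-2}I. \tag{3.5}
$$

Compute the spectral decomposition $\tilde X^{1/2}Q\tilde X^{1/2}=U\Lambda U^T$, with the positive eigenvalues first. The next frame, in the current coordinates, is $|\Lambda|^{1/2}U^T\tilde X^{-1/2}$.

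Assume (3.3) and (3.5), and let $\lambda_1,\dots,\lambda_\nu$ be the negative entries of $\Lambda$. The eigenvalues of $\tilde XQ$ are the entries of $\Lambda$, so Lemma 3.2 gives

$$
\sum_j\lambda_j^2\le\operatorname{tr}(\tilde XQ-\delta I)^2\le\eta^2\ell+7/m\le2\eta^2\ell.
$$

Hence

$$
\operatorname{tr}B_{i+1}\bar X_i\le\operatorname{tr}B_{i+1}\tilde X=\sum_j|\lambda_j|\le\sqrt2\,\eta\ell. \tag{3.6}
$$

Traces of this form do not depend on the coordinates.

Let $Z_S$ be an orthonormal basis of $W_S$ in the original coordinates. For $B\succeq0$ define

$$
\Psi(B)=\mathbb E_{p'}\big[\ln\det Z_S^T(Q+\delta B)Z_S-\ln\det Z_S^TQZ_S\big].
$$

This function is nonnegative and concave, and its gradient at $B_i$ is $\bar X_i$. By (3.6),

$$
\Psi(B_{i+1})\le\Psi(B_i)+\sqrt2\,\eta\ell-\operatorname{tr}B_i\bar X_i.
$$

Moreover, $\Psi(B_0)\le\ell\ln(1+2/\tau)=O(\ell\ln m)$. Summing over $i<m$ shows that some $B=B_i$ has $\operatorname{tr}B\bar X_i\le2\eta\ell$.

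Let $\mu_j\ge0$ be the eigenvalues of this $B$ relative to $Q$ on $W_S$. Then $\operatorname{tr}BX(W_S)=\sum_j\delta\mu_j/(1+\delta\mu_j)$, and each $\mu_j>1/\delta$ contributes more than $\frac12$. It follows that

$$
i_n(Q-\delta B,S)\le i_n(H,S)+2\operatorname{tr}BX(W_S).
$$

The expectation of the left-hand side under $p'$ is at most $5\eta\ell$. Passing from $p'$ to $p$ removes on average $N(p'-p)\le2\eta\ell$ indices, so its expectation under $p$ is at most $7\eta\ell$.

It remains to bound the norm. For each $B=B_i$ with $i<m$, put $\kappa=2+4/\tau$ and $\tilde B=B(I+B/\kappa)^{-1}$. Then $\tilde B\preceq B$, $\|\tilde B\|\le6/\tau$ and $\operatorname{rank}\tilde B\le\ell$. Since $B\succeq-Q$ and $\|Q\|\le2$,

$$
\begin{aligned}
d^T\tilde Bd&=\min_e\big[(d-e)^TB(d-e)+\kappa\|e\|^2\big]\\
&\ge-d^TQd+\min_e\big[(4/\tau)\|e\|^2-4\|e\|\|d\|\big]=-d^TQd-\tau\|d\|^2.
\end{aligned}
$$

Thus $G+\tilde B\succeq0$, and a factorization $\tilde B=C^TC$ with $\ell$ rows gives an admissible matrix. Finally, $G-\delta\tilde B\succeq Q-\delta B$, so (3.4) holds for the index found above. $\square$

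## 4. The Geometry of a Face through a Target

Fix an admissible matrix $C$, and define

$$
P=(G+C^TC)^{1/2},\qquad M=\begin{pmatrix}C\\P\end{pmatrix}.
$$

Then

$$
d^THd=\|Pd\|^2-\|Cd\|^2-2\tau\|d\|^2,\qquad M^TM=G+2C^TC. \tag{4.1}
$$

A target $x^*$ with active set $O$ is *compatible* with $C$ if $i_n(G-\delta C^TC,O)\le8\eta\ell$. The objects in the next lemma depend on $x^*$ and are not known to the algorithm.

**Lemma 4.1.** *Let $x^*$ be a compatible target with active set $O$. There exist*

- *a matrix $D$ with $\|D\|\le1-\delta/4$,*
- *an orthogonal projector $\Pi$ on $\mathbb R^\ell$ with nullity at most $8\eta\ell$,*
- *a vector $u$ with $\|u\|^2\le2$, and*
- *a set $L\subseteq O$ of size $\lceil\ell/12\rceil$, with vectors $\bar y_j$ $(j\in L)$ of norm at most one,*

*for which the following holds with $E=C-DP$. Every $x\in\mathcal P_{O\setminus L}$ satisfies*

$$
\Pi E(x-x^*)=\sum_{j\in L}v_j\bar y_j,\qquad v_j\ge0,\qquad\sum_{j\in L}v_j\le2\sqrt\ell\;u^TM(x-x^*). \tag{4.2}
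$$

*In particular, $x^*$ minimizes $u^TMx$ over this face.*

*Proof.* There is a subspace $V'$ of codimension at most $8\eta\ell$ in $V_O$ on which $\|Pd\|^2\ge(1+\delta)\|Cd\|^2$. Define $D(Pd)=Cd$ for $d\in V'$, and let $D$ vanish on the orthogonal complement of $PV'$. Then $\|D\|\le(1+\delta)^{-1/2}\le1-\delta/4$.

The matrix $E$ vanishes on $V'$, so $EV_O$ has dimension at most $8\eta\ell$. Let $\Pi$ project onto its orthogonal complement. Since $\Pi E$ vanishes on $V_O$, we may write $\Pi E=\sum_{j\in O}y_ja_j^T$.

Let $w$ be uniform on the unit sphere in $\mathbb R^\ell$. For a unit vector $y$, the variable $(w^Ty)^2$ has mean $1/\ell$ and second moment at most $3/\ell^2$. By the Paley–Zygmund inequality and symmetry, each inequality

$$
w^Ty_j\ge\|y_j\|/(2\sqrt\ell)
$$

holds with probability at least $3/32>1/12$. Fix a $w$ for which it holds on a set $L$ of the required size.

Put $u=(\Pi w,\,-D^T\Pi w)$, so that $u^TM=w^T\Pi E$. Let $\bar y_j=y_j/\|y_j\|$, with $\bar y_j=0$ if $y_j=0$. For $x\in\mathcal P_{O\setminus L}$, the number $a_j^T(x-x^*)$ is zero for $j\in O\setminus L$ and nonnegative for $j\in L$. Hence (4.2) holds with $v_j=\|y_j\|\,a_j^T(x-x^*)$. $\square$

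Trial points on a nonempty face $\mathcal P_R$ are generated as follows. For $\zeta\in\mathbb R^\ell$, let $x(\zeta)$ be any solution of

$$
\underset{x\in\mathcal P_R}{\text{minimize}}\quad\varphi(x)+\tau\|x\|^2+\|Cx-\zeta\|^2. \tag{4.3}
$$

This problem is convex, since its Hessian is $M^TM$.

**Lemma 4.2.** (i) *Let $x^*\in\mathcal P_R$ be a second-order point, $d=x(\zeta)-x^*$ and $e=\|Cx^*-\zeta\|$. Then*

$$
\|Md\|\le2e+2\varepsilon,\qquad g(x^*)^Td\le e^2+4\varepsilon^2.
$$

(ii) *If $d=x(\zeta)-x(\zeta')$, then*

$$
\|Pd\|\le\|Cd\|+\|Cx(\zeta)-\zeta\|+\|Cx(\zeta')-\zeta'\|.
$$

*Proof.* (i) The optimality condition for (4.3), tested at $x^*$, gives

$$
g(x^*)^Td+\|Md\|^2\le-2\tau d^Tx^*-2(Cx^*-\zeta)^TCd\le4\varepsilon^2+2e\|Md\|.
$$

The first bound follows because $g(x^*)^Td\ge0$. The second follows because $2es-s^2\le e^2$ for all $s$.

(ii) Let $q=(Cx(\zeta)-\zeta)-(Cx(\zeta')-\zeta')$. Adding the two optimality conditions gives $d^TGd+2q^TCd\le0$. Since $d^TGd=\|Pd\|^2-\|Cd\|^2$, we obtain $\|Pd\|^2\le(\|Cd\|+\|q\|)^2$. $\square$

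## 5. The Search on a Face

The search builds a tree. A node is a triple $(\zeta_0,\rho,\hat u)$. It represents the guess that $Cx^*$ lies within distance $\rho$ of $\zeta_0$, together with an estimate $\hat u$ of the vector $u$ in Lemma 4.1.

**Algorithm 5.1** (search of a nonempty face $\mathcal P_R$). Start from the node $(0,3/\varepsilon,0)$, and treat each node as follows.

1. If $\rho\le\sqrt\varepsilon/4$, output $x(\zeta_0)$. The node is a leaf.
2. Otherwise let $h=\delta^4\rho$. Solve (4.3) for every $\zeta\in\zeta_0+(h/\sqrt\ell)\mathbb Z^\ell$ with $\|\zeta-\zeta_0\|\le2\rho$. Let $\mathcal X$ be the set of solutions that satisfy $\|Cx(\zeta)-\zeta\|\le3h$.
3. *(Correction.)* If the path to this node contains fewer than $400/\delta^6$ corrections, create for each ordered pair $x,x'\in\mathcal X$ the child
$$
\Big(\zeta_0,\ \rho,\ \hat u+\frac{\delta^3}{200\rho}M(x-x')\Big).
$$
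4. *(Contraction.)* Let
$$
\mathcal X'=\{x\in\mathcal X:\ \hat u^TM(x-x')\le2\delta^3\rho\ \text{ for all }x'\in\mathcal X\}.
$$
Choose greedily a maximal subset of $C\mathcal X'$ whose points are more than $\delta\rho$ apart. If it has at most $\delta^{-36\eta\ell}$ points, create the child $(\zeta,2\delta\rho,\hat u)$ for each of its points $\zeta$.

**Lemma 5.1.** *Algorithm 5.1 uses at most $e^{O(\ell)}\varepsilon^{-144\eta\ell}$ operations.*

*Proof.* The grid points in Step 2 correspond to integer vectors of $1$-norm at most $2\ell/\delta^4$, so there are $e^{O(\ell)}$ of them. A node therefore requires $e^{O(\ell)}$ operations and has $e^{O(\ell)}$ correction children.

If a path contains $t\ge1$ contractions, then $(2\delta)^{t-1}\cdot3/\varepsilon>\sqrt\varepsilon/4$. Hence $(2\delta)^{-t}\le\varepsilon^{-2}$. This gives $t=O(\ln m)$ and $\delta^{-t}\le(2\delta)^{-2t}\le\varepsilon^{-4}$.

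A path contains $O(1)$ corrections, so there are $m^{O(1)}$ possible sequences of step types. Each sequence accounts for at most $e^{O(\ell)}\delta^{-36\eta\ell t}\le e^{O(\ell)}\varepsilon^{-144\eta\ell}$ nodes. $\square$

For the rest of this section, let $x^*$ be a compatible target and let $R=O\setminus L$, with the notation of Lemma 4.1. A node is *valid* if $\|Cx^*-\zeta_0\|\le\rho$.

**Lemma 5.2.** *Suppose that a valid node is not a leaf, and that*

$$
(u-\hat u)^TM(x-x')\le\delta^3\rho\qquad\text{for all }x,x'\in\mathcal X. \tag{5.1}
$$

*Then Step 4 creates a valid child.*

*Proof.* Since $\rho>\sqrt\varepsilon/4$, we have $2\varepsilon\le h$. By Lemma 4.2(i),

$$
\|M(x-x^*)\|\le7\rho\qquad\text{for all }x\in\mathcal X. \tag{5.2}
$$

Some grid point $\zeta^\circ$ is within $h/2$ of $Cx^*$. The same lemma shows that $x^\circ=x(\zeta^\circ)$ satisfies $\|M(x^\circ-x^*)\|\le2h$. Therefore $x^\circ\in\mathcal X$ and $u^TM(x^\circ-x^*)\le\delta^3\rho$.

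As $x^*$ minimizes $u^TMx$ on the face, (5.1) implies that $x^\circ\in\mathcal X'$. For any $x\in\mathcal X'$, comparison with $x^\circ$ and a second use of (5.1) give

$$
u^TM(x-x^*)\le4\delta^3\rho. \tag{5.3}
$$

We now divide $\mathcal X'$ into cells according to the two components of $E(x-x^*)$.

By (4.2) and (5.3), the component $\Pi E(x-x^*)$ is a convex combination of zero and the vectors $8\delta^3\rho\sqrt\ell\,\bar y_j$. Draw $s=\lceil\delta\ell\rceil$ of these vectors independently, using the weights of the combination. The mean squared error of their average is at most $(8\delta^3\rho)^2\ell/s$. Hence $\Pi E(x-x^*)$ is within $8\delta^{5/2}\rho$ of some such average. The number of possible averages is at most

$$
\binom{\ell+s}s\le\big(e(1+1/\delta)\big)^{2\delta\ell}\le\delta^{-4\eta\ell}.
$$

By (5.2), the component $(I-\Pi)E(x-x^*)$ lies in a ball of radius $10\rho$ in a space of dimension at most $8\eta\ell$. This ball is covered by at most $(1+20/\delta^3)^{8\eta\ell}\le\delta^{-32\eta\ell}$ balls of radius $\delta^3\rho$.

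Assign to each $x\in\mathcal X'$ one average and one ball. This defines at most $\delta^{-36\eta\ell}$ cells. If $d$ is the difference of two points in the same cell, then

$$
\|Ed\|\le(16\delta^{5/2}+2\delta^3)\rho.
$$

On the other hand, Lemma 4.2(ii) gives $\|Pd\|\le\|Cd\|+6h$, so that

$$
\|Ed\|\ge\|Cd\|-\|D\|\|Pd\|\ge\tfrac14\delta\|Cd\|-6h.
$$

Since $\delta\le10^{-4}$, these inequalities imply

$$
\|Cd\|\le(64\sqrt\delta+8\delta+24\delta^2)\,\delta\rho\le\delta\rho.
$$

The subset chosen in Step 4 thus has at most one point from each cell, and its children are created. By maximality, one of its points is within $\delta\rho$ of $Cx^\circ$. That point is within $\delta\rho+2h\le2\delta\rho$ of $Cx^*$. $\square$

**Lemma 5.3.** *The tree has a valid leaf. The output of a valid leaf satisfies (2.2). Two targets in $\mathcal P_R$ for which the same leaf is valid satisfy (2.3).*

*Proof.* The root is valid because $\|C\|\le3/\varepsilon$. From a valid node that is not a leaf and satisfies (5.1), move to the child given by Lemma 5.2.

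If (5.1) fails for a pair $x,x'$, take the corresponding correction, which preserves validity. The bound (5.2) does not use (5.1), so $\|M(x-x')\|\le14\rho$. The correction therefore decreases $\|u-\hat u\|^2$ by at least

$$
\frac{2\delta^6}{200}-\frac{196\,\delta^6}{200^2}\ge\frac{\delta^6}{200}.
$$

Initially $\|u-\hat u\|^2\le2$, so the limit in Step 3 never blocks a required correction. The path ends at a valid leaf.

At a valid leaf, Lemma 4.2(i) applies with $e\le\sqrt\varepsilon/4$. It gives $g(x^*)^Td\le\varepsilon$, and (4.1) gives $|d^THd|\le\|Md\|^2+8\varepsilon^2\le\varepsilon$.

If the leaf is also valid for $x'$, then $\|C(x^*-x')\|\le\sqrt\varepsilon/2$. By (4.1) and (2.1),

$$
-\varepsilon\le-\varepsilon/4-8\varepsilon^2\le(x^*-x')^TH(x^*-x')\le0.\qquad\square
$$

## 6. The Choice of Working Sets

The sets not reached by the search must be found without looking at all $\binom N\ell$ candidates. Let $r=\lfloor\delta\ell/2\rfloor$. For an $\ell$-element set $O$, let $O^-$ be obtained by removing its $r$ largest indices. For any symmetric matrix $G'$,

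$$
i_n(G',O)\le i_n(G',O^-)\le i_n(G',O)+r. \tag{6.1}
$$

Define the following families of $\ell$-element sets of eligible constraints:

$$
\mathcal O_0=\{O:\ i_n(H,O^-)\le r\},\qquad\mathcal O_C=\{O:\ i_n(G-\delta C^TC,O^-)>8\eta\ell\}.
$$

Membership depends only on $O^-$. Each family can therefore be counted in $m^{O(1)}\binom N{\ell-r}$ operations, and then listed at a further cost of $m^{O(1)}$ per member. Put

$$
\Omega=(N+1)\binom N\ell e^{-\delta^2\ell/16}.
$$

**Algorithm 6.1** (treatment of a subproblem).

1. If $i_n(H)>\ell$, stop.
2. If $|\mathcal O_0|\le\Omega$, examine every member of $\mathcal O_0$ and stop.
3. Compute the matrices of Theorem 3.3, and choose one with $|\mathcal O_C|\le\Omega$. If there is none, report failure and stop.
4. Examine every member of $\mathcal O_C$.
5. Apply Algorithm 5.1 to every nonempty face $\mathcal P_R$ for which $R$ consists of $\ell-\lceil\ell/12\rceil$ eligible constraints.

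**Lemma 6.1.** *Algorithm 6.1 uses at most $m^{O(1)}\Omega$ operations. It reports failure with probability at most $e^{-m^2}$. Otherwise its output is an $\varepsilon$-cover of the targets.*

*Proof.* By (6.1), the active set of every target belongs to $\mathcal O_0$. If the algorithm stops in Step 2, Lemma 2.2 gives the cover. If it reaches Step 4, the same lemma covers the targets whose active sets lie in $\mathcal O_C$. Every other target is compatible with $C$ by (6.1), and is covered in Step 5 by Lemma 5.3.

Suppose that (3.3) is false. Every $O\in\mathcal O_0$ has $i_n(H,O)\le\delta\ell/2$, so Lemma 2.3 with $t=\delta\ell/2$ gives $|\mathcal O_0|\le\Omega$. Hence (3.3) holds whenever Step 3 is reached. With probability at least $1-e^{-m^2}$, some $C$ then satisfies (3.4). For this $C$, every $O\in\mathcal O_C$ has

$$
i_n(G-\delta C^TC,O)>8\eta\ell-r\ge7\eta\ell+\delta\ell/2.
$$

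Lemma 2.3 gives $|\mathcal O_C|\le\Omega$, and failure is not reported.

By (3.1), $\binom N{\ell-r}\le\binom N\ell e^{-\ell}$. Steps 1–4 therefore require $m^{O(1)}\Omega$ operations. By (3.1) and Lemma 5.1, Step 5 requires at most

$$
\binom N\ell e^{O(\ell)}\varepsilon^{(\gamma/24-144\eta)\ell}\le\binom N\ell e^{O(\ell)}\varepsilon^{\gamma\ell/48}\le\binom N\ell e^{-\ell}
$$

operations. $\square$

**Theorem 6.2.** *For every $\gamma\in(0,1)$ there are an $\varepsilon_0>0$ and a randomized algorithm with the following property. Suppose that (1.1) satisfies A1 and A2, that $0<\varepsilon\le\varepsilon_0$, and that $m\ge\varepsilon^{-\gamma}$. The algorithm performs at most $2^{(1-\varepsilon^\gamma)m}$ operations. It reports failure with probability at most $e^{-m}$, and otherwise returns an $\varepsilon$-cover of all second-order points.*

*Proof.* Let $m'=\lfloor m/4\rfloor$, and call the first $m'$ constraints the *block*. First examine every set that has fewer than $m'/3$ or more than $2m'/3$ elements in the block. There are at most $2^{m-m'}\cdot2\cdot2^{0.92m'}\le2^{0.99m}$ such sets.

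Now fix an integer $a\in[m'/3,2m'/3]$ and put $N=m'-a+\ell$. A random $(a-\ell)$-element subset of the block is contained in a given $a$-element subset with probability

$$
\pi_a=\binom a\ell\Big/\binom{m'}{a-\ell}=\binom N\ell\Big/\binom{m'}a.
$$

Build a family $\mathcal R_a$ greedily. At each step, take the $(a-\ell)$-element set that lies in the most $a$-element sets not yet containing a chosen set. Each step accounts for at least a fraction $\pi_a$ of those remaining, so none remain after $2m/\pi_a$ steps. There are also at most $2^{m'}$ steps, so the construction takes at most $8^{m'}m^{O(1)}$ operations.

For each $R_1\in\mathcal R_a$ and each set $R_0$ of constraints outside the block, impose the constraints in $R_0\cup R_1$ as equalities. If the face is nonempty, eliminate these equalities by using their minimum-norm solution and an orthonormal null-space basis. This preserves A1, A2 and the quantities in (2.2) and (2.3). Declare the $N$ remaining constraints of the block eligible, and apply Algorithm 6.1.

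Every second-order point with $a$ active constraints in the block is a target of one of these subproblems. The combined output is therefore an $\varepsilon$-cover, unless failure is reported. There are at most $2m\,2^m$ subproblems, so failure has probability at most $2m\,2^me^{-m^2}\le e^{-m}$.

By Lemma 6.1, the number of operations is at most

$$
m^{O(1)}\Big(2^{0.99m}+2^{m-m'}\sum_a\binom{m'}ae^{-\delta^2\ell/16}\Big)\le m^{O(1)}\big(2^{0.99m}+2^me^{-\delta^2\ell/16}\big).
$$

Since $\ell\ge\lfloor\sqrt m\rfloor$ and $\varepsilon^\gamma m\le2\varepsilon^{\gamma/2}\ell$, this is at most $2^{(1-\varepsilon^\gamma)m}$ when $\varepsilon_0$ is small enough. $\square$

## 7. Verification of Global and Local Optimality

In this section $K\ge1$ and $\gamma\in(0,1)$ are fixed, and $m$ is large in terms of them. For any fixed $K'\ge1$, we may apply Theorem 6.2 with $\varepsilon=m^{-K'}$ and with $\gamma/(2K')$ in place of $\gamma$. The resulting bound is $2^{m-m^{1-\gamma/2}}$, which stays below $2^{m-m^{1-\gamma}}$ after multiplication by a polynomial in $m$. Each algorithm below reports failure with probability at most $e^{-m}$ and is otherwise correct.

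### 7.1. Global minimizers

The first consequence needs no scaling assumption.

**Corollary 7.1.** *Consider any quadratic program with $m$ inequality constraints and a nonempty bounded feasible region, with any equality constraints eliminated. Let $\varphi_{\min}$ and $\varphi_{\max}$ be the extreme values of $\varphi$ on this region. In at most $2^{m-m^{1-\gamma}}$ operations one can find a feasible $x$ with*

$$
\varphi(x)-\varphi_{\min}\le m^{-K}(\varphi_{\max}-\varphi_{\min}).
$$

*Proof.* Solve $m$ linear programs to find the greatest slack $s_j$ of each constraint, and let $\bar x$ be the average of their solutions. The $j$th slack at $\bar x$ is at least $s_j/m$. On the subspace where $a_j^Td=0$ for all $j$ with $s_j=0$, define

$$
\|d\|^2=\frac1m\sum_{s_j>0}\big(a_j^Td/s_j\big)^2.
$$

This is a Euclidean norm, because the region is bounded. Take orthonormal coordinates for it, with origin $\bar x$. The feasible region lies in the unit ball and contains the ball of radius $m^{-3/2}$.

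The identity $d^THd=\varphi(\bar x+d)+\varphi(\bar x-d)-2\varphi(\bar x)$ now gives $\|H\|\le2m^3(\varphi_{\max}-\varphi_{\min})$. If $H=0$, the problem is a linear program. Otherwise divide $\varphi$ by $\|H\|$, compute an $\varepsilon$-cover with $\varepsilon=m^{-K-4}$, and take its best point. A global minimizer is a second-order point, so the error in the original objective is at most $\frac32\varepsilon\|H\|$. $\square$

### 7.2. Dead points

Let $x$ be a dead point with linearly independent active constraints, of which $m$ have zero multipliers. The total number of constraints is now irrelevant. For each zero multiplier, one solution of the Karush–Kuhn–Tucker equations gives a column of the matrix $Y_0$ of [10, Section 3]. For $v\ge0$, the vector $Y_0v$ is a feasible direction with zero slope. The point $x$ is a local minimizer if and only if $\Theta=Y_0^THY_0$ is copositive [10, Theorem 3.6]. Let

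$$
\theta=\min\Big\{v^T\Theta v:\ v\ge0,\ \textstyle\sum_jv_j=1\Big\}.
$$

**Corollary 7.2.** *Given $\Theta$, at most $2^{m-m^{1-\gamma}}$ operations suffice to do one of the following:*

(i) *find $v\ge0$ such that $Y_0v$ is a feasible direction of negative curvature;*

(ii) *establish that $x$ is a local minimizer;*

(iii) *establish that $|\theta|\le m^{-K}\|\Theta\|$.*

*Proof.* The range of $v^T\Theta v$ on the simplex has length at most $2\|\Theta\|$. Corollary 7.1, with $K+1$ in place of $K$, gives a point $v$ of the simplex with

$$
\theta\le v^T\Theta v\le\theta+m^{-K}\|\Theta\|.
$$

If $v^T\Theta v<0$, we have (i). If $v^T\Theta v\ge m^{-K}\|\Theta\|$, then $\theta\ge0$ and we have (ii). Otherwise (iii) holds. $\square$

### 7.3. Counting and listing local minimizers

Call two second-order points *$\omega$-separated* if $(x-x')^TH(x-x')<-\omega$. This means that $\varphi$ at their midpoint exceeds the average of its values at the two points by more than $\omega/8$.

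**Corollary 7.3.** *Under A1 and A2, a set of pairwise $m^{-K}$-separated second-order points has at most $2^{m-m^{1-\gamma}}$ members.*

*Proof.* By Theorem 6.2, there is an $m^{-K}$-cover with at most this many entries. By (2.3), no two members of the set are assigned to the same entry. $\square$

For the last result, let the constraint normals have unit length. A local minimizer is *$\omega$-regular* if the matrix $A$ of its active constraints has full row rank and all of the following are at least $\omega$: the singular values of $A$, the active multipliers, the inactive slacks, and the eigenvalues of the reduced Hessian in an orthonormal basis.

**Corollary 7.4.** *Under A1 and A2, all $m^{-K}$-regular local minimizers can be listed exactly in at most $2^{m-m^{1-\gamma}}$ operations.*

*Proof.* Put $\omega=m^{-K}$, and compute an $\varepsilon$-cover with $\varepsilon=m^{-5K-1}\le\omega^5/100$. Let an $\omega$-regular point $x^*$ be assigned to the entry $x$, and let $d=x-x^*$.

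We have $Ad\ge0$, so the first inequality in (2.2) gives $\|Ad\|\le\varepsilon/\omega$. Write $d=d_0+d_1$, where $d_0$ is the orthogonal projection of $d$ onto the null space of $A$. Then $\|d_1\|\le\varepsilon/\omega^2$, and

$$
\omega\|d_0\|^2\le d_0^THd_0=d^THd-d_1^TH(d+d_0)\le\varepsilon+4\varepsilon/\omega^2.
$$

Hence $\|d\|<\omega/2$. The constraints active at $x^*$ are therefore exactly those whose slack at $x$ is less than $\omega/2$.

For each entry of the cover, form this set and solve its Karush–Kuhn–Tucker equations if they are nonsingular. Keep the solution if it is feasible and meets the conditions defining $\omega$-regularity. These conditions imply the second-order sufficient conditions, so every point kept is a local minimizer. $\square$

## 8. Conclusions

At any inverse-polynomial tolerance, the work of examining all $2^m$ active sets of a bounded quadratic program can be reduced by a factor $2^{m^{1-\gamma}}$, for every fixed $\gamma>0$ and large $m$. The same holds for the subsets of constraints that might be released at a dead point. The saving comes from the inertia of the reduced Hessians. Either nearly convex working sets are scarce, or they share a splitting of the Hessian that permits a much smaller search.

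The result has three limitations. It is proved in an exact-arithmetic model, without an analysis of rounding errors. The constants are large and have not been estimated, so the method is not proposed for practical use. Finally, the tolerance cannot be removed by this argument, because the exceptional directions in Lemma 4.1 are paid for at every level of the search. In particular, we do not obtain a bound of the form $(2-\alpha)^m$, with $\alpha>0$ fixed, for exact copositivity testing or for the number of all strict local minimizers.

## References

[1] A. A. Ahmadi, S. Dash, Y. Hua, and B. Stellato, *Disjunctive sum of squares*, arXiv:2605.28674, 2026.

[2] A. A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., 195 (2022), pp. 783–792.

[3] I. M. Bomze and E. de Klerk, *Solving standard quadratic optimization problems via linear, semidefinite and copositive programming*, J. Global Optim., 24 (2002), pp. 163–185.

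[4] I. M. Bomze, W. Schachinger, and R. Ullrich, *The complexity of simple models—a study of worst and typical hard cases for the standard quadratic optimization problem*, Math. Oper. Res., 43 (2018), pp. 651–674.

[5] M. Broom, C. Cannings, and G. T. Vickers, *On the number of local maxima of a constrained quadratic form*, Proc. Roy. Soc. London Ser. A, 443 (1993), pp. 573–584.

[6] L. B. Contesse, *Une caractérisation complète des minima locaux en programmation quadratique*, Numer. Math., 34 (1980), pp. 315–332.

[7] R. W. Cottle, G. J. Habetler, and C. E. Lemke, *On classes of copositive matrices*, Linear Algebra Appl., 3 (1970), pp. 295–310.

[8] M. Fazel, H. Hindi, and S. P. Boyd, *Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices*, in Proc. American Control Conference, 2003, pp. 2156–2162.

[9] F. V. Fomin, S. Gaspers, D. Lokshtanov, and S. Saurabh, *Exact algorithms via monotone local search*, J. ACM, 66 (2019), Article 8.

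[10] A. Forsgren, P. E. Gill, and W. Murray, *On the identification of local minimizers in inertia-controlling methods for quadratic programming*, SIAM J. Matrix Anal. Appl., 12 (1991), pp. 730–746.

[11] P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika, 17 (1970), pp. 179–184.

[12] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965), pp. 533–540.

[13] K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Program., 39 (1987), pp. 117–129.

[14] A. B. J. Novikoff, *On convergence proofs on perceptrons*, in Proc. Symposium on the Mathematical Theory of Automata, 1962, pp. 615–622.

[15] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[16] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Exposé 5.

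[17] S. A. Vavasis, *Approximation algorithms for indefinite quadratic programming*, Math. Program., 57 (1992), pp. 279–311.
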